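# THE COST OF A LEVEL IN MULTILEVEL LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We determine how many integer variables are needed, in the worst case, to describe the feasible set of a Multilevel Linear Programming problem (MLP) by a mixed integer convex program. For problems of size $N$ with a fixed number $\ell\ge2$ of levels, the answer is $\Theta(N^{\ell-1})$. The lower bound holds even for zero-sum problems over one polytope with bounded coefficients. Bilevel problems need $\Theta(N^2)$ if they contain binary variables, or if they are pessimistic and have coupling constraints. When the number of levels is part of the input, MLP is NEXP-hard and therefore has no polynomial algorithm. No complexity conjecture is assumed.

In Multilevel Linear Programming, players $1,\dots,\ell$ choose the blocks of a vector $z=(z_1,\dots,z_\ell)$ one after another. Player $i$ has an objective $c_i\cdot z$ and a polyhedron $P_i$ of constraints, and anticipates optimal play by those who follow. With the usual optimistic treatment of ties, the problem is defined by $Y_\ell=P_\ell$ and

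$$
\begin{aligned}
X_i&=\{z\in Y_i:\ c_i\cdot z\ge c_i\cdot z' \text{ for all } z'\in Y_i \text{ that agree with } z \text{ in blocks } 1,\dots,i-1\},\\
Y_{i-1}&=X_i\cap P_{i-1}.
\end{aligned}\tag{1}
$$

Player 1 is the *leader*, $Y_1$ is the *feasible set* and $X_1$ is the *optimal set*. The *size* $N$ is the number of variables plus the number of inequalities. We call the problem *zero-sum* if $c_{i+1}=-c_i$, the set $P_\ell$ is bounded, and the other $P_i$ impose no constraints, so that all players share one polytope. In a problem *with binary variables*, $P_\ell$ may also restrict some variables to $\{0,1\}$.

For two levels, Ben-Ayed and Blair [1990] proved NP-hardness by letting the follower penalize fractional choices of the leader. Fortuny-Amat and McCarl [1981] had given a converse, with one binary variable for each inequality of the follower. Ben-Ayed and Blair concluded that bilevel programming should be viewed much as integer programming is. Later work has supported this view [Audet et al. 1997, Basu-Ryan-Sankaranarayanan 2021, Buchheim 2023].

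For more levels, Jeroslow [1985] proved $\Sigma^p_{\ell-1}$-hardness, and Blair [1992] simplified the proof. Sugishita and Carvalho [2026a, 2026b] study the decision problems for fixed $\ell$, and describe the feasible set by weak and strict inequalities with coefficients of polynomial length. These hardness results distinguish MLP from integer programming only if the polynomial hierarchy does not collapse. They do not say how many integer variables a level is worth.

Here we answer that question. Section 1 shows that a zero-sum problem with $\ell$ levels and size $O(\ell n)$ can iterate any fixed continuous piecewise linear map $n^{\ell-1}$ times. Section 2 derives the lower bound on integer variables and proves a matching upper bound. It follows that removing a level can force a superlinear increase in size. Section 3 treats pessimistic bilevel problems, and Section 4 gives lower bounds on running time.

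The method has ancestors in logic. Reusing one subformula under a universal quantifier gives lower bounds for the additive theories of the reals and the integers [Fischer and Rabin 1974, Fürer 1982, Weispfenning 1988]. Brown and Davenport [2007] iterate the tent map in this way. Fortnow and van Melkebeek [2000] save alternations in a discrete setting by passing to complements. A linear player, however, has neither negation nor strict inequalities. The game below supplies a substitute that gains a full factor $n$ at every level and needs no large or small weights.

## 1. The Box Game

Fix a continuous piecewise linear map $g:[0,1]^q\to[0,1]^q$ with rational data, and an integer $n\ge2$. Powers of a map denote iterates. Extend $g$ to $\Omega=[-1,2]^q$ by first projecting onto $[0,1]^q$. All values of $g$ then lie in the interior of $\Omega$.

A *box* is a nonempty set $I=\{t:\mathrm{lo}(I)\le t\le \mathrm{hi}(I)\}\subseteq\Omega$, possibly a single point. A *chain* is a sequence $\mathbf I=(I_0,\dots,I_n)$ of boxes. We identify a chain with the vector of its lower and upper corners and use the maximum norm. The chain is *valid* for a map $h$ if $h(I_{i-1})\subseteq I_i$ for all $i$. It is *strictly valid* if $h(I_{i-1})\subseteq \operatorname{int} I_i$ for all $i$.

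In the game, each player announces a chain that disputes one link of the previous chain. A *label* is a triple $(i,r,\pm)$ with $1\le i\le n$ and $1\le r\le q$. A chain $\mathbf J$ is a *$\delta$-reply* to $\mathbf I$ with this label if

$$
\begin{aligned}
&\mathrm{lo}(J_0)\ge \mathrm{lo}(I_{i-1})-\delta,\quad \mathrm{hi}(J_0)\le \mathrm{hi}(I_{i-1})+\delta &&\text{in every coordinate},\\
&\mathrm{hi}_r(J_n)\le \mathrm{lo}_r(I_i)+\delta &&\text{if the sign is } -,\\
&\mathrm{lo}_r(J_n)\ge \mathrm{hi}_r(I_i)-\delta &&\text{if the sign is } +.
\end{aligned}\tag{2}
$$

A *reply* is a 0-reply with some label. It starts inside $I_{i-1}$ and ends to one side of $I_i$. The replies to a given chain form a nonempty compact set. For $\delta=3$, conditions (2) always hold.

For example, take $g(x)=\min\{3x,1,3-3x\}$ and $n=2$. The chain $(\{0.1\},\{0.9\},\{0.5\})$ is not valid for $g^2$, because $g^2(0.9)=0.9$. The error is exposed by the reply $(\{0.9\},[0.29,0.31],[0.8,1])$, which is strictly valid for $g$.

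**Lemma 1**

Let $h:\Omega\to\operatorname{int}\Omega$ be continuous.

(a) $\mathbf I$ has a reply valid for $h$ if and only if $\mathbf I$ is not strictly valid for $h^n$.

(b) $\mathbf I$ has a reply strictly valid for $h$ if and only if $\mathbf I$ is not valid for $h^n$.

**Proof**

Let $\mathbf J$ be a reply with label $(i,r,\pm)$, and take $t\in J_0\subseteq I_{i-1}$. If $\mathbf J$ is valid, then $h^n(t)$ lies in $J_n$, which misses $\operatorname{int}I_i$. If $\mathbf J$ is strictly valid, then $h^n(t)$ lies in $\operatorname{int}J_n$, which misses $I_i$.

Conversely, let $t\in I_{i-1}$. If $h^n(t)\notin\operatorname{int}I_i$, the points $t,h(t),\dots,h^n(t)$ form a valid reply. If $h^n(t)\notin I_i$, let $J_n$ be a small cube centered at $h^n(t)$ and lying to one side of $I_i$. By continuity we can then choose small cubes $J_{n-1},\dots,J_1$, centered at $h^{n-1}(t),\dots,h(t)$, with $h(J_p)\subseteq\operatorname{int}J_{p+1}$. Together with $J_0=\{t\}$ they form a strictly valid reply. Q.E.D.

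We next assign scores to chains. For two boxes, put

$$\mu(I,J)=\min_{t\in I}\ \min_r\ \min\{g_r(t)-\mathrm{lo}_r(J),\ \mathrm{hi}_r(J)-g_r(t)\}.$$

This is a continuous function on a fixed polytope in $\mathbb R^{4q}$. By Fourier-Motzkin elimination it is piecewise linear with rational data. A continuous piecewise linear function on a convex domain is a maximum of minima of its affine pieces [Ovchinnikov 2002]. Hence

$$\mu=\max_\rho\ \min_\kappa\ \lambda_{\rho\kappa}\tag{3}$$

for finitely many rational affine functions $\lambda_{\rho\kappa}$, which depend only on $g$. After multiplying $\mu$ by a positive rational constant, we may assume that every $\lambda_{\rho\kappa}$ is 1-Lipschitz and has absolute value at most 1 on the domain. Define

$$U_1(\mathbf I)=\min_i\mu(I_{i-1},I_i),\qquad U_{j+1}(\mathbf I)=-\max\{U_j(\mathbf J):\mathbf J\text{ is a reply to }\mathbf I\}.$$

**Lemma 2**

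For every $j\ge1$:

(a) $U_j$ is 1-Lipschitz, and every $\delta$-reply $\mathbf J$ to $\mathbf I$ satisfies $U_j(\mathbf J)\le -U_{j+1}(\mathbf I)+\delta$.

(b) $U_j(\mathbf I)\ge0$ if and only if $\mathbf I$ is valid for $g^{n^{j-1}}$. Likewise, $U_j(\mathbf I)>0$ if and only if $\mathbf I$ is strictly valid for that map.

**Proof**

The function $U_1$ is 1-Lipschitz. Suppose that $U_j$ is, so that the maximum defining $U_{j+1}$ is attained. Given a $\delta$-reply, project both corners of $J_0$ onto $I_{i-1}$. Also project the $r$-th coordinates of both corners of $J_n$ onto the half-line prescribed by the label. The result is a reply, and no coordinate has moved by more than $\delta$. This gives the inequality in (a).

If $\|\mathbf I-\mathbf I'\|=\delta$, a best reply to $\mathbf I'$ is a $\delta$-reply to $\mathbf I$. Thus $-U_{j+1}(\mathbf I')\le-U_{j+1}(\mathbf I)+\delta$, and by symmetry $U_{j+1}$ is 1-Lipschitz.

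Part (b) holds for $j=1$ by the definition of $\mu$. Assume it for $j$, and let $h=g^{n^{j-1}}$. Then $U_{j+1}(\mathbf I)\ge0$ says that no reply is strictly valid for $h$, and $U_{j+1}(\mathbf I)>0$ says that no reply is valid for $h$. Lemma 1 completes the induction. Q.E.D.

We now write the game as an MLP. Let $k\ge1$, and let $Q\subseteq[0,1]^{2q}$ be a nonempty polytope. There are $k+1$ players. The *rank* of a player is the number of players who move later, so the leader has rank $k$. The variables and constraints are as follows.

(i) Each rank $j\ge1$ chooses a chain $\mathbf I^j$. The leader's boxes must be single points $x_0,\dots,x_n$, with $(x_0,x_n)\in Q$.

(ii) Each rank $j$ with $1\le j<k$ also chooses a probability vector $s^j$ indexed by the labels. For every label $\alpha$, the chain $\mathbf I^j$ must be a $3(1-s^j_\alpha)$-reply to $\mathbf I^{j+1}$ with label $\alpha$.

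(iii) Rank 1 also chooses a number $e\in[-1,1]$ and probability vectors $t^1,\dots,t^n$ indexed by $\rho$, subject to

$$e\le\lambda_{\rho\kappa}(I^1_{i-1},I^1_i)+3(1-t^i_\rho)\qquad\text{for all } i,\rho,\kappa.$$

(iv) Let $\beta^j$ list the entries of all probability vectors of rank $j$. Rank $j-1$ chooses a vector $y^j$ subject to $0\le y^j\le\beta^j$ and $y^j\le 1-\beta^j$.

Item (iv) is the penalty device of Ben-Ayed and Blair. All these constraints are linear, and together they define the common polytope. Write $|y|$ for the sum of the entries of $y$, and put

$$R_0=-e,\qquad R_j=-R_{j-1}-3|y^j|.\tag{4}$$

Rank $j$ maximizes $(-1)^{k-j}R_k$. Vectors that do not occur, such as $s^k$, are regarded as empty.

**Theorem 1**

This is a zero-sum MLP with $k+1$ levels. Apart from the description of $Q$, it has $O(kn)$ variables, inequalities and nonzero constraint coefficients, and its coefficients come from a finite set. That set and the implied constant depend only on $g$.

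The problem has an optimal solution, and the leader's objective is at most 0 on the feasible set. The feasible points with objective 0 project, by $z\mapsto(x_0,x_n)$, onto

$$\{(a,b)\in Q:\ b=g^{n^k}(a)\}.$$

If binary variables are allowed, the same holds with $k$ levels.

**Proof**

There are $2qn$ labels, each giving $2q+1$ inequalities, and (3) has constant size. This yields the counts.

After any legal moves of the earlier players, the next player has a legal move: take a reply, use unit vectors as probability vectors, and set $y=0$ and $e=-1$. Since the problem is zero-sum, all optimal continuations from a given position have the same value of $R_k$. Therefore (1) is ordinary backward induction, provided that the successive optima are attained. The computation below shows that they are.

Up to terms fixed by earlier players, rank $j$ maximizes $R_j+3|y^{j+1}|$. The vector $y^{j+1}$ appears only in its own constraints (iv), and not in $R_j$. So optimal play gives $|y^{j+1}|=\pi(\beta^{j+1})$, where

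$$\pi(\beta)=\sum_\alpha\min\{\beta_\alpha,1-\beta_\alpha\}.$$

In a probability vector $s$, all entries other than a largest one are at most $1/2$. Hence

$$\pi(s)\ge 1-\max_\alpha s_\alpha,\tag{5}$$

while $\pi$ vanishes on unit vectors.

Consider rank 1. Applying (iii) to a largest entry of $t^i$ and using (5), we obtain $e\le\mu(I^1_{i-1},I^1_i)+3\pi(t^i)$ for each $i$. Consequently

$$R_1=e-3\pi(\beta^1)\le U_1(\mathbf I^1)-3\pi(s^1).$$

Equality is reached by letting each $t^i$ select a maximizing $\rho$ in (3) and setting $e=U_1(\mathbf I^1)$.

Suppose now that $j<k$ and that, once $\mathbf I^j$ and $s^j$ are chosen, optimal play gives

$$R_j=U_j(\mathbf I^j)-3\pi(s^j).\tag{6}$$

By (ii) and (5), $\mathbf I^j$ is a $3\pi(s^j)$-reply to $\mathbf I^{j+1}$. Lemma 2(a) gives $R_j\le-U_{j+1}(\mathbf I^{j+1})$. Rank $j$ attains this bound with a best reply and the unit vector of its label. Substituting in (4) proves (6) for $j+1$.

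Thus the best value available to the leader with the chain $\mathbf I^k$ is $U_k(\mathbf I^k)$. This is continuous on a nonempty compact set, so an optimum exists. A chain of points is never strictly valid. By Lemma 2(b), the value is therefore at most 0, and it equals 0 exactly when $x_i=g^{n^{k-1}}(x_{i-1})$ for all $i$. This proves the statement about the projection.

For the last assertion, require the probability vectors to be binary, and delete all $y^j$ together with rank 0. The same computation applies, with every $\pi$ equal to zero. Q.E.D.

## 2. The MLP Problem Needs Order $N^{\ell-1}$ Integer Variables

A *formulation* of a set $Y$ with $\nu$ integer variables is a convex set $D$ such that

$$Y=\{z:\ (z,w,v)\in D\text{ for some real vector } w \text{ and some } v\in\mathbb Z^\nu\}.$$

Every mixed integer linear formulation is of this kind. We place no limit on the constraints, the continuous variables, the coefficients or the ranges of the integers.

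A union of at most $2^\nu$ convex sets has a formulation with $\nu$ binary variables. Attach a different vector of $\{0,1\}^\nu$ to each set, and let $D$ be the convex hull. For an upper bound it is therefore enough to count convex pieces.

A *cell* of a finite family of affine functions is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every function. Cells are convex. A family of $H$ functions on $\mathbb R^d$ has at most $3^H$ cells. By the standard count for hyperplane arrangements, it also has at most

$$\sum_{i\le d}2^i\binom Hi\le(2H+1)^d\tag{7}$$

cells. The next lemma is a version of linear quantifier elimination by test points; compare Weispfenning [1988].

**Lemma 3**

Let $\mathcal H$ be a family of $H$ affine functions of $(a,w)$, where $w\in\mathbb R^p$, that includes the coordinates of $w$. Let $Y$ be a union of its cells. Then

$$X=\{(a,w)\in Y:\ c\cdot w\ge c\cdot w'\text{ whenever }(a,w')\in Y\}$$

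is a union of cells of a family that contains $\mathcal H$ and has at most $H+(H+1)\binom Hp$ members.

**Proof**

Take any $p$ functions of $\mathcal H$ whose $w$-parts are linearly independent, and call this set $B$. Setting them to zero defines an affine map $w_B(a)$. For every such $B$, add to the family the functions $h(a,w_B(a))$ for $h\in\mathcal H$, and the function $c\cdot w_B(a)-c\cdot w$.

Fix a cell of $\mathcal H$, and let $C_a$ be its fiber over $a$. It suffices to show that the signs of the enlarged family at $(a,w)$ determine whether $C_a$ contains a point better than $w$.

Let $\bar C_a$ be obtained from $C_a$ by making the strict inequalities weak. It lies in an orthant, so it contains no line. Hence it is the convex hull of those $w_B(a)$ that belong to it, plus a cone $\Gamma$ that does not depend on $a$. The signs tell us which $w_B(a)$ belong to it.

The fiber $C_a$ is nonempty exactly when there is at least one such point, and each of its strict inequalities holds at one of these points or gains slack along a direction of $\Gamma$. This too is determined by the signs. If $C_a$ is nonempty, it is dense in $\bar C_a$. It then contains a better point exactly when $c$ is positive somewhere on $\Gamma$, or $c\cdot w_B(a)>c\cdot w$ for some $w_B(a)\in\bar C_a$. Q.E.D.

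**Theorem 2**

There is an absolute constant $C$ with the following properties, for every $\ell\ge2$.

(a) The feasible set and the optimal set of every $\ell$-level MLP of size $N$ have formulations with at most $(6N)^{\ell-1}$ binary variables.

(b) For every $n\ge2$ there is a zero-sum $\ell$-level MLP of size at most $C\ell n$, with coefficients from a fixed finite set, such that every formulation of its feasible set has at least $n^{\ell-1}$ integer variables. The same bound holds for the set of optimal decisions of its leader.

For problems with binary variables, both statements hold with the exponent $\ell$ in place of $\ell-1$.

**Proof**

(a) Start with the functions defining the constraints, together with $\xi$ and $\xi-1$ for every scalar variable $\xi$. There are at most $2N$ of them. Every $P_i$ is a union of their cells, even if binary variables are present. Lemma 3 takes us from $Y_i$ to $X_i$, and hence to $Y_{i-1}$. So $\ell-1$ applications reach $Y_1$.

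If there are no binary variables, the first application is unnecessary. By linear programming duality, optimality for the last player depends only on which inequalities are tight.

Let $\theta$ be the number of applications needed. If $\theta=0$, there are at most $3^{2N}\le2^{6N}$ cells. Otherwise, the first application leaves at most $(4N+1)2^{2N}\le2^{6N}$ functions. Each later one replaces a bound $H\ge3$ by $H^{N+2}\le H^{3N}$. By (7), a final bound $H$ gives at most $H^{2N}$ cells. The binary logarithm of the number of cells is thus at most

$$2N\cdot6N\cdot(3N)^{\theta-1}\le(6N)^{\theta+1}.$$

Here $\theta=\ell-2$ without binary variables, and $\theta=\ell-1$ with them. The optimal set, if nonempty, is obtained from $Y_1$ by adding one linear equation, so it has no more convex pieces.

(b) Apply Theorem 1 with $g(x)=\min\{3x,1,3-3x\}$, $Q=[0,1]^2$ and $k=\ell-1$. With binary variables, take $k=\ell$. Put $T=n^k$.

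The preimages of a point $x\in(0,1)$ are $x/3$ and $1-x/3$. By induction, the solutions of $g^T(a)=1/2$ are the $2^T$ numbers

$$a=\sum_{i=1}^T d_i3^{-i}+\tfrac12\,3^{-T},\qquad d_i\in\{0,2\}.\tag{8}$$

The induction uses the symmetry of this set under $a\mapsto1-a$. The average of two different numbers of the form (8) has some digit $d_i=1$, so it is not of that form.

We finish with the parity argument of Lubin, Vielma and Zadik [2022]. For each $a$ in (8), choose a feasible point with objective 0, $x_0=a$ and $x_n=1/2$. Lift these points to a given formulation. If $\nu<T$, two of the lifts have integer parts that agree modulo 2. Their midpoint lies in $D$ and has an integral $v$-part. It therefore gives a feasible point with objective 0 and $x_n=1/2$ whose coordinate $x_0$ is not of the form (8). This contradicts Theorem 1.

The optimal value is 0, and $x_0$ and $x_n$ belong to the leader. So the same argument applies to the leader's optimal decisions. Q.E.D.

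For fixed $\ell$ the two bounds agree up to a constant factor. Trilevel problems, and bilevel problems with binary variables, need $\Theta(N^2)$ integer variables in the worst case. Taking $n=2$ and letting $\ell$ grow gives problems that need $2^{\Omega(N)}$.

Part (a) counts integer variables only. Its formulation may have a very large number of constraints, and it need not be closed. If the set being described is compact, we may replace the cells by their closures, and $D$ is then a polytope.

**Corollary**

Let $2\le j<\ell$. Suppose that the feasible set or the optimal set of a $j$-level MLP projects onto either of the sets in Theorem 2(b). Then that MLP has size at least

$$\tfrac16\,n^{(\ell-1)/(j-1)},$$

whatever auxiliary variables, constraints $P_i$ and real coefficients it uses.

**Proof**

If its size is $N'$, the two parts of Theorem 2 give $(6N')^{j-1}\ge n^{\ell-1}$. Q.E.D.

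In this sense the hierarchy of levels is strict, whether or not the polynomial hierarchy is.

## 3. The Pessimistic Bilevel Problem Needs Quadratically Many Integer Variables

In the pessimistic bilevel problem [Wiesemann et al. 2013], the leader chooses $x$ in a polyhedron. The follower then maximizes $d\cdot y$ subject to $m$ inequalities $Ax+By\le b$, which include any sign restrictions. A decision $x$ is feasible if the follower has an optimal response and *every* optimal response satisfies $K$ coupling constraints

$$p_i\cdot x+f_i\cdot y\le\gamma_i,\qquad i=1,\dots,K.$$

Known reformulations use a copy of the follower's variables for each coupling constraint [Zeng 2020, Henke et al. 2025]. Ketkov and Prokopyev [2025] and Buchheim and Duer [2026] instead divide the space of right-hand sides into cells. The upper bounds below follow these two approaches. The new part is the lower bound, which shows that the better of the two is optimal up to a constant factor. As in Section 1, it comes from making one mechanism serve many inputs.

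**Theorem 3**

For $m\ge8$ and $K\ge1$, the number of integer variables needed to formulate the feasible set of a pessimistic bilevel linear problem is $\Theta(m\min\{K,m\})$ in the worst case.

**Proof**

For a set $T$ of rows, let $P_T(x)$ consist of the follower's feasible points at which these rows are tight. Call a tuple $(T,T_1,\dots,T_K)$ with $T\subseteq T_i$ *admissible* at $x$ if:

- $d$ is a combination, with strictly positive weights, of the rows of $B$ in $T$;
- each $f_i$ is a combination of the rows in $T_i$, with nonnegative weights outside $T$;
- each $P_{T_i}(x)$ is nonempty.

For an admissible tuple, $P_T(x)$ is the set of optimal responses, and every point of $P_{T_i}(x)$ maximizes $f_i\cdot y$ over it. A decision $x$ in the leader's polyhedron is then feasible exactly when each $P_{T_i}(x)$ contains a point satisfying the $i$-th coupling constraint. For a fixed tuple this defines a polyhedron. By duality, every feasible $x$ has an admissible tuple. So the feasible set is a union of at most $2^{m(K+1)}$ polyhedra.

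For the second upper bound, consider the nonzero vectors $u$ of minimal support with $u^{\mathsf T}B=0$. Up to scaling there are at most $2^m$ of them. Every solution of $u^{\mathsf T}B=0$ is a sum of such vectors that conform to it in sign. By Farkas' lemma, the signs of the numbers $u\cdot(b-Ax)$ therefore determine which sets $P_T(x)$ are nonempty, and hence which tuples are admissible. Since $b-Ax\in\mathbb R^m$, (7) allows at most $2^{m(m+2)}$ sign patterns. The feasible decisions with a given pattern form a convex set. Thus $m\min\{K+1,m+2\}$ binary variables suffice.

For the lower bound, let $n=\lfloor(m-2)/6\rfloor$ and $r=\min\{K,n\}$. The leader chooses $x,v\in[0,1]^r$. The follower has objective zero and the constraints

$$
\begin{aligned}
&0\le w_0\le1,\\
&0\le w_j\le\min\{2w_{j-1},\,2-2w_{j-1}\} &&(j=1,\dots,n),\\
&|w_0-x_i|\le e_i\le1 &&(i=1,\dots,r).
\end{aligned}
$$

These are $2+3n+3r\le m$ linear inequalities. The coupling constraints are

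$$\sum_{j=1}^n4^{-j}w_j-e_i\le v_i,\qquad i=1,\dots,r.\tag{9}$$

Let $\tau(w)=\min\{2w,2-2w\}$ and $\Phi_n=\sum_{j=1}^n4^{-j}\tau^j$. This is the interpolant of a parabola used by Yarotsky [2017]. Its slopes on the $2^n$ dyadic intervals of length $2^{-n}$ are the distinct numbers $\sum_j\pm2^{-j}$. In particular it is 1-Lipschitz.

For fixed $w_0$, the maximum of $\sum_j4^{-j}w_j$ is $\Phi_n(w_0)$. This follows by induction on $n$, because $w_1+\Phi_{n-1}(w_1)$ is nondecreasing, so that $w_1=\tau(w_0)$ is a best choice. As the value function of a linear program, $\Phi_n$ is concave.

By the Lipschitz bound, the largest value of the left side of (9) is $\Phi_n(x_i)$. The feasible set is therefore given by $v_i\ge\Phi_n(x_i)$ for all $i$. Let each $x_i$ be the center of one of the $2^n$ intervals, and set $v_i=\Phi_n(x_i)$. This gives $2^{nr}$ feasible points. The midpoint of any two is infeasible, since $\Phi_n$ is concave and is not affine between two different centers. The parity argument gives $\nu\ge nr$. Q.E.D.

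The feasible set of an optimistic bilevel problem whose follower has $m'$ inequalities is a union of at most $2^{m'}$ polyhedra. So an optimistic reformulation that reproduces the pessimistic feasible set needs $\Omega(m\min\{K,m\})$ follower inequalities in the worst case.

## 4. The MLP Problem with Unboundedly Many Levels is NEXP-Hard

A transformation into integer programming might preserve only the answer to a decision question, and so escape Theorem 2. We now show that no such transformation runs in polynomial time when the number of levels may grow. The question we use is whether the optimal value is at least 0. A problem is encoded by listing its nonzero coefficients, and $L$ denotes the length of an input.

We rely on the nondeterministic time hierarchy for multitape Turing machines [Cook 1973, Seiferas-Fischer-Meyer 1978]. It gives $\mathrm{NTIME}(L^a)\subsetneq\mathrm{NTIME}(L^b)$ for $1\le a<b$, and $\mathrm{NP}\ne\mathrm{NEXP}$. It is known that piecewise linear maps can simulate Turing machines [Koiran-Cosnard-Garzon 1994]. We prove the nondeterministic form that we need.

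**Lemma 4**

For every nondeterministic Turing machine there is a continuous rational piecewise linear map $g:[0,1]^q\to[0,1]^q$ with the following property. From an input word $\omega$ one can compute in linear time a segment $\Sigma_\omega\subseteq[0,1]^q$ such that, for every $T\ge1$, the maximum over $a\in\Sigma_\omega$ of the last coordinate of $g^T(a)$ is 1 if the machine can accept $\omega$ within $T-1$ steps, and 0 otherwise. Here the machine is taken to make one binary choice at each step and to remain in a halting state once it reaches one.

**Proof**

Let the alphabet be $\{0,\dots,\gamma-1\}$, where 0 is the blank and $\gamma$ is a power of two. Split each tape at its head, and encode a half $(\sigma_1,\sigma_2,\dots)$ by $\sum_i2\sigma_i(2\gamma)^{-i}$. Different first symbols put this number in disjoint closed intervals. Adding or removing a known first symbol is an affine operation. Encode the states by distinct rationals in $[0,1]$. A configuration is now a vector $x$.

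A further coordinate $c$ supplies choice 0 if $c\le1/3$, and choice 1 if $c\ge2/3$. One step of the machine is then given by affine maps on finitely many disjoint closed boxes in the $(x,c)$-space. Interpolate them on a rational triangulation of the cube in which the boxes are subcomplexes, and truncate the values to $[0,1]$. Call the resulting map $F$.

Let $\psi(x)$ be piecewise linear in the state coordinate, equal to 1 at the accepting state and 0 at the other states. Let $\phi(c)$ be piecewise linear, equal to 1 on $[0,\frac14]\cup[\frac34,1]$ and 0 on $[\frac13,\frac23]$. Both take values in $[0,1]$. Define

$$g(x,c,f,o)=\bigl(F(x,c),\ \min\{4c,1,4-4c\},\ \min\{f,\phi(c)\},\ \min\{f,\psi(x)\}\bigr).$$

On $\Sigma_\omega$, let $x$ be the initial configuration, $f=1$ and $o=0$, while $c$ ranges over $[0,1]$.

Suppose that $o>0$ after $T$ steps. Then $f>0$ after $T-1$ steps, so each of those steps used a proper choice and was a step of the machine. The state reached has $\psi>0$, so it is accepting.

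Conversely, the update of $c$ maps each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Every finite sequence of choices is therefore produced by some starting value of $c$ for which $f$ stays equal to 1. An accepting sequence gives $o=1$. Q.E.D.

**Theorem 4**

(a) Fix $\ell\ge3$ and $0<\delta<1$. No multitape Turing machine, even a nondeterministic one, recognizes in time $O(L^{\ell-1-\delta})$ the zero-sum $\ell$-level problems with optimal value at least 0.

(b) When the number of levels is part of the input, this question is NEXP-hard. Hence it is not in NP, it has no polynomial algorithm, and it has no polynomial many-one transformation to mixed integer linear feasibility.

(c) If, in (b), the leader may have an unrelated objective, it is NEXP-hard to distinguish optimal value 1 from optimal value 0.

**Proof**

Given a machine, take $g$ from Lemma 4. Let $Q$ consist of the pairs $(a,b)$ such that $a\in\Sigma_\omega$ and the last coordinate of $b$ is 1. If $n^k$ exceeds the running time, the problem of Theorem 1 has optimal value 0 when $\omega$ is accepted, and a negative optimal value otherwise.

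(a) Let $k=\ell-1$, and let the machine run in time $O(|\omega|^k)$. We may take $n=O(|\omega|)$. The problem then has $O(|\omega|)$ nonzero coefficients and can be written in time $O(|\omega|\log|\omega|)$. A machine as in (a) would give $\mathrm{NTIME}(L^k)\subseteq\mathrm{NTIME}(L^{k-\delta/2})$, contrary to the hierarchy theorem.

(b) If the machine runs in time $2^{p(|\omega|)}$ for a polynomial $p$, take $n=2$ and $k=p(|\omega|)+1$. The problem can be written in polynomial time, which proves NEXP-hardness. The other assertions follow because $\mathrm{NP}\ne\mathrm{NEXP}$ and mixed integer linear feasibility is in NP.

(c) In the construction for (b), drop the condition on $b$ from $Q$. Hand $x_0$ to a new player who moves first and maximizes the last coordinate of $x_n$. Whatever $x_0\in\Sigma_\omega$ is chosen, the former leader can obtain the value 0, and can do so only with $x_n=g^{n^k}(x_0)$. By Lemma 4, the new optimal value is 1 if $\omega$ is accepted and 0 if it is not. Q.E.D.

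By part (c), no polynomial heuristic can estimate the optimal value of every MLP with additive error below $1/2$. Theorem 4 does not exclude a polynomial algorithm for a fixed number of levels, but it shows that the degree would have to be at least $\ell-1$. The comparison with integer programming is thus accurate for the optimistic bilevel problem. Beyond that case, each additional level multiplies the worst-case number of integer variables by a factor of order $N$.
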